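# A Restart Is Worth One Redundant Transition: How Much Stochasticity Discrete Diffusion Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete diffusion samplers become faster when their redundant transitions are deleted, and restarts of the forward process have been proposed as a network-free replacement. We determine what a restart is worth. For uniform diffusion on $D$ tokens, define the *tolerance* of a sampler as the largest score-entropy loss under which it is accurate for every data distribution. Suppose the sampler keeps a fraction $\nu$ of the redundant transitions and its longest run between restarts has length $H$. We prove that its tolerance is $\nu+1/(DH)$ up to logarithmic factors. This holds for every schedule with bounded horizon, bounded overlap and $H$ slightly above $D^{-1/2}$, provided each restart resamples at least one token on average. Larger restarts gain nothing further. With $K<D/2$ restarts and no redundant transitions, the best possible tolerance is $\widetilde\Theta((K+1)/D)$, and evenly spaced one-token restarts attain it. The guarantees require no smoothness or mixing assumptions and are independent of the vocabulary size.

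## 1 Introduction

A discrete diffusion model is trained once but can be sampled in many ways. The time reversal of uniform corruption contains *redundant transitions*, which move equal mass in both directions between two states. Deleting them gives the discrete probability flow (DPF) [2], which has the same marginals and fewer jumps. Yuan, Jeong and Aghazadeh [1] found that the deletion speeds up sampling and increases sensitivity to model error. Their Discrete Churn and Restart Sampling (DCRS) follows the DPF and occasionally runs the forward process, which requires no network evaluations.

This design treats restarts as a substitute for redundant transitions. *At what rate can one be traded for the other?* A single restart can rerandomize thousands of tokens, so one might hope that a few large restarts replace all the deleted transitions. Existing analyses do not decide this. The contraction bounds of [1] deteriorate exponentially with dimension. The path-space KL divergence behind the standard guarantees [6, 7] can be infinite for the DPF at arbitrarily small loss.

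We show that, in the worst case and up to logarithms, the rate is one for one. Our contributions are:

- **A guarantee for restart schedules.** Runs of length $H$ amplify the loss by at most $\widetilde O(DH)$ when their overlap is bounded, even if each restart resamples only one token (Theorem 3.2).
- **A matching obstruction for each schedule.** One long run causes this amplification, even if exponentially many restarts are placed before and after it (Theorem 3.3).
- **The optimal use of $K$ restarts.** Even spacing is optimal up to logarithms, including among adaptive and discretized samplers (Theorem 3.4 and Corollary 4.1). In contrast, DCRS with a single restart window has essentially no more tolerance than the sampler without restarts.

## 2 Background

**Uniform diffusion.** The state space is $\mathbb Z_S^D$ with $S\ge2$, Hamming distance $d$ and uniform law $\pi$. The forward process resamples each token uniformly at rate one, and other noise schedules are time changes of this one. Write $Q_t$ for its kernel and $p_t=p_0Q_t$ for its marginal at *level* $t\in[0,T]$, where $T\ge1$. We assume that $p_0$ has full support, as it does after any early stopping.

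Let $G$ be the set of vectors with exactly one nonzero coordinate. Put $\nabla_gf(x)=f(x+g)-f(x)$ and $\sum'_g=\frac1S\sum_{g\in G}$. Then $\sum'_g1\le D$ and
$$\partial_tp_t=\sum\nolimits'_g\nabla_gp_t. \tag{1}$$

**Model error.** The score is $s_t^g(x)=p_t(x+g)/p_t(x)$. A *network* is any measurable estimate $\hat s$ that is bounded above and away from zero. With $\ell(u,v)=u\log(u/v)-u+v$, its loss is
$$\mathcal L=D_{\rm KL}(p_T\Vert\pi)+\int_0^T\sum_xp_t(x)\sum\nolimits'_g\ell\big(s_t^g(x),\hat s_t^g(x)\big)\,dt .$$
This is the excess of the score-entropy variational bound [3, 4] over the entropy of the data.

**Redundant transitions.** For $\nu\in[0,1]$, the sampler jumps from $x$ to $x+g$ at rate $\psi(\hat s_t^g(x))/S$ while the level decreases, where
$$\psi(s)=(s-1)_++\nu\min\{s,1\}.$$
Thus $\nu=0$ is the DPF and $\nu=1$ is the time reversal. This is the family of [1, 5], with the deleted transitions as the detailed-balance term.

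**Restart schedules.** A schedule is a list of *runs* $I_j=[a_j,b_j]\subset[0,T]$, $j=0,\dots,K$, with $b_0=T$, $a_K=0$ and $b_j>a_{j-1}$. The sampler starts from $\pi$ and descends each run with the rates above. Between runs it performs a *restart* of length $b_j-a_{j-1}$ by applying $Q_{b_j-a_{j-1}}$. A churn step counts as a short restart. Let $H=\max_j|I_j|$, and let the *overlap* $m$ be the largest number of runs whose interiors share a level.

The output law is $\hat p_0$. The *exact sampler* uses $s$ and starts from $p_T$, so its law is $p_t$ whenever it is at level $t$.

**Tolerance.** The tolerance $\epsilon^*$ of a sampler is the supremum of those $\epsilon$ for which $\mathcal L\le\epsilon$ implies $D_{\rm TV}(\hat p_0,p_0)\le1/10$, for all data distributions and networks. The time reversal satisfies $D_{\rm KL}(p_0\Vert\hat p_0)\le\mathcal L$, so its tolerance is at least a constant.

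Throughout, $\Lambda=1+\log(DT)$. The constants $c,C>0$ may change from line to line and are absolute unless stated otherwise.

## 3 Quantifying Error Correction

All proofs are in Appendix B.

### 3.1 What Restarts Guarantee

A score error causes a few spurious or missing one-token changes. Its effect therefore depends on how sensitive the output is to a one-token change. A restart makes such a change deliberately, and a variance argument bounds the total sensitivity over all restarts. The difficulty is to carry this bound from the top of a run to its interior, where no noise is injected.

We do so by translating whole trajectories. Let $\Pi_{t,b}(x,\cdot)$ be the law of the exact sampler's state at level $b$, given that the same run is at $x$ at level $t\le b$. Define
$$\theta^g_{t,b}(x)=D_{\rm TV}\big(\Pi_{t,b}(x,\cdot),\ \Pi_{t,b}(x+g,\cdot+g)\big).$$

**Lemma 3.1 (Translation Stability).** *For every $p_0$ there is a function $\gamma\ge0$ with $\int_0^T\gamma_u\,du\le5D\Lambda$ such that, for all $\nu\in[0,1]$ and $t\le b$,*
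$$\sum_x\sum\nolimits'_g\min\{p_t(x),p_t(x+g)\}\,\theta^g_{t,b}(x)^2\le\int_t^b\gamma_u\,du .$$

Thus two states that differ in one token can usually be traced back along parallel histories. This holds for arbitrarily correlated data, and it yields our guarantee.

**Theorem 3.2 (Robustness Under Restarts).** *Suppose every restart has length at least $1/D$. Then, for every data distribution and network,*
$$D_{\rm TV}(\hat p_0,p_0)\le Cm\sqrt{\mathcal L\cdot\min\{1/\nu,\ DH\Lambda\}} .$$

A restart of length $1/D$ performs one resampling on average. The $1/\nu$ term is the discrete counterpart of a known Girsanov bound (Section 5). The new term is $DH\Lambda$, which remains finite at $\nu=0$. The proof uses no contraction coefficient, and it controls the errors in each run through the restart that *precedes* the run.

### 3.2 What Restarts Cannot Repair

A simple example shows that the plain DPF is fragile. Take $S=2$ and uniform data, so that $s\equiv1$. Let $\hat s=1+10/(DT)$ at states of even parity and $\hat s=1$ elsewhere. The loss is at most $13/(DT)$. Yet the DPF leaves each even state at rate $5/T$ and never leaves an odd one, so more than 99% of its outputs are odd.

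A short restart near the end erases this particular error. The next theorem gives equally cheap errors that survive.

**Theorem 3.3 (One Long Run Is Fatal).** *For every $T_0\ge1$ there is $C=C(T_0)$ with the following property. Suppose some run contains an interval of length $h$ inside $[0,T_0]$, no later restart goes above $T_0$, and*
$$Dh^2\ge C\log\big((K+1)TDS\big).$$
*Then some data distribution and network satisfy*
$$\mathcal L\le C\log^2(DS)\Big(\nu+\frac1{Dh}\Big),\qquad D_{\rm TV}(\hat p_0,p_0)\ge\frac9{10}.$$

The conditions on the position of the run always hold with $T_0=T$ and $h=H$. Some dependence on $T_0$ is unavoidable, since a restart much longer than $\log D$ discards all earlier work.

The data in the proof are random codewords corrupted by a *random* amount of noise. The network reports a codeword only when the state is close to it, and a sampler with little randomness never gets that close during the long run. It then lags behind the data, in a region where network errors cost almost nothing. The network uses this freedom to bias a second block of tokens, and the bias sustains itself through all later restarts. Each reply of this network is the true score of some distribution at the queried point, so clipping scores to their valid range does not help.

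The same codewords limit arbitrary algorithms. Suppose a *request* at a state $x$ returns $\hat s_t^g(x)$ for all $g$ and **all levels** $t$ at once.

**Theorem 3.4 (Counting Visited States).** *Let $D\ge C\log(DS)$. Consider any randomized algorithm that makes at most $N\le D$ requests in expectation when $\hat s\equiv1$. Then some data distribution and network satisfy*
$$\mathcal L\le C\log^2(DS)\,\frac{N+1}{D},\qquad D_{\rm TV}(\hat p_0,p_0)\ge\frac9{10}.$$

When $\hat s\equiv1$ the DPF stands still, and each restart supplies just one new state, however many tokens it resamples. Hence $N\le K+1$ when $\nu=0$. This remains true for adaptive restarts and for $\tau$-leaping or higher-order solvers with any number of steps.

## 4 Consequences for Churn and Restart Sampling

**Corollary 4.1 (Tolerance).**

*(a) Fix $T$ and $m$, and let the constants in this part depend on them. Every schedule with restarts of length at least $1/D$ and $DH^2\ge C\log(DS)$ satisfies*
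$$c\Big(\nu+\frac1{DH\log D}\Big)\le\epsilon^*\le C\log^2(DS)\Big(\nu+\frac1{DH}\Big).$$

*(b) Let $\nu=0$, $K+1\le D/2$ and $D\ge C\log(DS)$, with any $T\ge1$. The best tolerance among schedules with $K$ restarts satisfies*
$$\frac{c}{T\Lambda}\cdot\frac{K+1}{D}\le\sup\epsilon^*\le C\log^2(DS)\cdot\frac{K+1}{D}.$$
*Runs of equal length, separated by restarts of length $1/D$, attain the lower bound.*

Part (b) is tight up to logarithms also for the customary horizon $T\asymp\log D$. On uniform data, the sampler makes about $\nu D$ redundant transitions per unit time, and an even schedule makes about $1/H$ restarts per unit time. The tolerance is the sum of these two frequencies divided by $D$. In this sense a restart is worth one redundant transition.

**Restart window and iterations.** With a single window $[t_{\min},t_{\max}]$, DCRS descends from $T$ to $t_{\min}$ in one run and finishes with one run through $[0,t_{\min}]$. Hence $H\ge T/2$. For fixed $T$ and $S$, Theorem 3.3 bounds its tolerance by $\widetilde O(\nu+1/D)$ for any window and up to $e^{cD}$ restart and churn steps. The sampler without restarts already achieves this.

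**Churn strength.** Worst-case robustness is gained by churning frequently along the whole trajectory. One token per churn step is enough, and about $D$ such steps are necessary and sufficient to match the time reversal up to logarithms.

## 5 Related Work

**Guarantees for Discrete Diffusion.** The DPF is due to Zhang et al. [2], and tunable detailed-balance rates appear in [5]. The guarantees under score-entropy loss in [6, 7] concern the time reversal. Yuan et al. [1] give error recursions for stochastic samplers and a one-dimensional bound for one restart, without lower bounds. We know of no earlier matching bounds for the DPF or for restart schedules. Martingale properties of the reverse dynamics are used in discretization analyses such as [7]. Lemma 3.1 applies a related identity to a convex function that is nearly singular at $s=1$, where the DPF rates vanish.

**Noise Injection in Continuous Diffusion.** Churning and restarting originate in [8] and [9]. The analyses in [9, 10] assume Lipschitz scores, and [11] adds forward noise after every numerical step. For the probability flow ODE alone, small score error gives no total variation guarantee [12]. Theorem 3.2 shows that the discrete flow behaves differently, even over long runs.

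**Query Complexity.** Random codes and the comparison with a run on an uninformative oracle come from Xun and Price [13]. Chen and Wang [14] extend their $\widetilde\Omega(\sqrt D)$ query bound to uniform diffusion. The closest results are those of Wang and Zhang [15] and Chen et al. [16] for Gaussian diffusion. They bound the amplification at noise intensity $\eta$ by about $1/\eta$ and show that this robustness requires about $\eta D$ queries.

Theorem 3.4 follows their strategy of making informative replies rare. They mix codebooks of many sizes and charge for each pair of state and level. We use one codebook with a random noise level, which lets us give away all levels at a state, as is needed to count restarts. In particular, tolerating loss $\epsilon\le1$ in uniform diffusion takes $\widetilde\Omega(\epsilon D)$ evaluations, which exceeds the bound of [14] when $\epsilon\gg D^{-1/2}$. Query counting does not give Theorem 3.3, where the sampler may visit exponentially many states.

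## 6 Conclusion

Against worst-case model error, the frequency of noise injection matters and its size does not. A restart schedule is only as robust as its longest run.

Our results have several limits. They concern uniform corruption, and the guarantee treats runs in continuous time, so it excludes discretization error. We have not optimized the logarithms or the dependence on $m$ and $T$. For $H$ below about $D^{-1/2}$, our bounds match for evenly spaced schedules but not for every schedule. Finally, worst-case bounds do not conflict with the gains that [1] measures on particular networks. Identifying the structure that lets those networks benefit from one large restart remains open.

## Appendix A: CTMC Background

Besides Pinsker's and Hoeffding's inequalities, we use four standard facts.

**Scalar inequalities.** For $u\ge0$ and $v>0$,
$$(\sqrt u-\sqrt v)^2\le\ell(u,v)\le\min\Big\{\frac{(u-v)^2}{v},\ C\big(1+\log_+\tfrac uv\big)(\sqrt u-\sqrt v)^2\Big\}. \tag{2}$$

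**Girsanov's formula.** Let two finite chains have the same initial state and bounded rates $R,\bar R$, with $\bar R>0$ wherever $R>0$. The KL divergence between their path laws is $\mathbb E\int\sum_{y\ne X_u}\ell(R_u(X_u,y),\bar R_u(X_u,y))\,du$, where $X$ is the first chain.

**Entropy dissipation.** Let $p_t,q_t$ be positive solutions of (1) and set $f=q_t/p_t$. Let $F$ be convex and $C^1$, with $B_F(u,v)=F(u)-F(v)-F'(v)(u-v)$. Differentiation gives
$$-\frac{d}{dt}\sum_xp_t(x)F(f(x))=\sum_xp_t(x)\sum\nolimits'_gB_F\big(f(x),f(x+g)\big). \tag{3}$$
Apply this to the pair $(\pi,p_t)$ with $F(u)=u\log u$. It shows that if $\hat s=1$ on $(t_1,T]$, then these levels and the prior term together contribute exactly $D_{\rm KL}(p_{t_1}\Vert\pi)$ to $\mathcal L$.

**Poisson identities [17].** Let $\mathcal C$ be a Poisson process, viewed as a multiset, with intensity $n\pi$. Then $\sum_{z\in\mathcal C}f(z)$ has mean $n\sum\pi f$ and variance $n\sum\pi f^2$. Mecke's formula states that, for $f\ge0$,
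$$\mathbb E\sum_{z\in\mathcal C}f(z,\mathcal C)=n\sum_z\pi(z)\,\mathbb Ef(z,\mathcal C\cup\{z\}).$$

## Appendix B: Theoretical Results

### B.1 Proof of Lemma 3.1 (Translation Stability)

**Step 1: Comparing translated chains.** Read in order of increasing level, the exact sampler is a Markov chain with marginals $p_u$. By the time-reversal formula, its rate from $y$ to $y+g'$ is $R_u^{g'}(y)/S$, where
$$R^{g'}_u=\nu+(1-\nu)\,\omega_u^{g'},\qquad\omega_u^{g'}=(1-s_u^{g'})_+ .$$
Let $P$ be its path law on $[t,b]$ started from $x$. Let $P'$ be its path law started from $x+g$ and then translated by $-g$. Let $\bar P$ start from $x$ and use the average of their rates. By the triangle inequality and Pinsker's inequality,
$$\theta^g_{t,b}(x)^2\le D_{\rm KL}(P\Vert\bar P)+D_{\rm KL}(P'\Vert\bar P).$$

Put $\chi(u,v)=(u-v)^2/(u+v)$, with $\chi(0,0)=0$. By (2), $\ell(R,\frac{R+R'}2)\le\frac12\chi(R,R')\le\frac12\chi(\omega,\omega')$. Apply Girsanov's formula, weight the first divergence by $p_t(x)$ and the second by $p_t(x+g)$, and sum over $x$ and $g$. The two sums agree under $(y,g)\mapsto(y+g,-g)$. This proves the claimed inequality with
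$$\gamma_u=\sum\nolimits'_{g'}\sum_yp_u(y)\sum\nolimits'_g\chi\big(\omega_u^{g'}(y),\omega_u^{g'}(y+g)\big).$$

**Step 2: Integrating over levels.** Let $\eta=1/(DT)$. Let $F$ be the $C^1$ function that vanishes on $[1,\infty)$ and has $F''(s)=1/(1-s+\eta)$ on $[0,1)$. Then $0\le F\le\log(1+1/\eta)\le\Lambda$.

For $s,s'>0$, write $\omega=(1-s)_+$ and $\omega'=(1-s')_+$. Between $\min\{s,1\}$ and $\min\{s',1\}$ we have $F''\ge1/(\omega+\omega'+\eta)$. Taylor's formula with integral remainder gives
$$B_F(s,s')\ge\frac{(\omega-\omega')^2}{2(\omega+\omega'+\eta)}.$$
If $\omega+\omega'\ge\eta$, this is at least $\chi(\omega,\omega')/4$. Otherwise $\chi(\omega,\omega')\le\eta$. In both cases $\chi(\omega,\omega')\le4B_F(s,s')+\eta$.

The translate $p_u(\cdot+g')$ solves (1), and its ratio to $p_u$ is $s_u^{g'}$. By (3), for each $g'$ the $B_F$ terms integrate to at most $\sup F\le\Lambda$. Therefore $\int_0^T\gamma_u\,du\le D(4\Lambda+\eta DT)\le5D\Lambda$. ∎

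### B.2 Proof of Theorem 3.2 (Robustness Under Restarts)

**Proof outline.** We evaluate the learned sampler's value function along the exact sampler. Its drift bounds the error and is controlled by a Dirichlet energy (Step 1). We bound this energy at the top of each run (Step 2), extend the bound to the whole run (Step 3), and close the resulting inequality (Step 4).

The lengths of the runs satisfy $T+K/D\le\sum_j|I_j|\le\min\{mT,(K+1)H\}$. In particular, $DH\ge1$ and $K\le mDT$.

**Step 1: Drift and variance.** Fix a set $A$ of states. Let $\phi_{j,t}(x)+\frac12$ be the probability that the learned sampler ends in $A$ when started from $x$ at level $t$ of run $j$. Let $\Phi$ be $\phi$ evaluated along the exact sampler, so that $|\Phi|\le\frac12$.

Across a restart, $\Phi$ makes a martingale step. Let $V_j$ be the second moment of the step before run $j$, with $V_0=0$. Within a run, the backward equation shows that $\Phi$ has drift
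$$\delta=\sum\nolimits'_g\big(\psi(s^g)-\psi(\hat s^g)\big)\nabla_g\phi .$$
For a constant $k$, the drift of $(\Phi-k)^2$ is $\sum'_g\psi(s^g)(\nabla_g\phi)^2+2(\Phi-k)\delta$.

Define
$$\mathcal E_t(f)=\sum_xp_t(x)\sum\nolimits'_g(\nabla_gf(x))^2=\sum_xp_t(x)\sum\nolimits'_gs_t^g(x)(\nabla_gf(x))^2,$$
where the equality follows from $(x,g)\mapsto(x+g,-g)$. Set
$$Z_j=\int_{I_j}\mathbb E_{p_t}|\delta|\,dt,\quad W_j=\int_{I_j}\mathbb E_{p_t}\sum\nolimits'_g\psi(s^g)(\nabla_g\phi)^2dt,\quad E_j=\int_{I_j}\mathcal E_t(\phi_{j,t})\,dt,$$
and write $Z,W,V,E$ for the sums over $j$.

The final mean of $\Phi$ is $p_0(A)-\frac12$. Its initial mean is within $D_{\rm TV}(p_T,\pi)\le\sqrt{\mathcal L}$ of $\hat p_0(A)-\frac12$. Hence
$$|\hat p_0(A)-p_0(A)|\le Z+\sqrt{\mathcal L}. \tag{4}$$
Taking first $k=0$, and then $k$ equal to the value at the top of run $j$, gives
$$W+V\le\tfrac14+Z,\qquad\mathbb E(\Phi_{j,t}-\Phi_{j,b_j})^2\le W_j+2Z_j. \tag{5}$$

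The function $\psi$ is 1-Lipschitz, and (2) gives $|s-\hat s|\le2\sqrt{s\,\ell(s,\hat s)}+\ell(s,\hat s)$. Also $|\nabla_g\phi|\le1$, and almost every level lies in at most $m$ runs. Cauchy–Schwarz therefore yields
$$Z\le2\sqrt{m\mathcal LE}+m\mathcal L. \tag{6}$$

**Step 2: The top of a run.** Let $j\ge1$ and $f^+=\phi_{j,b_j}$. The last $1/D$ units of the preceding restart consist of $n\sim{\rm Poisson}(1)$ *ticks*, each of which resamples a uniformly chosen token. Let $X$ and $Y$ be the states before and after the restart, and obtain $Y'$ from $Y$ by one more tick. Then
$$\mathcal E_{b_j}(f^+)=D\,\mathbb E(f^+(Y')-f^+(Y))^2.$$

Since $\Pr(n=k-1)=k\Pr(n=k)$, the law of $(X,Y')$ is the law of $(X,Y)$ reweighted by $n$. Put $U=f^+(Y)-\phi_{j-1,a_{j-1}}(X)$, so that $|U|\le1$ and $\mathbb EU^2=V_j$. We have $\mathbb E(n-\Lambda-1)_+\le\mathbb Ee^{n-\Lambda-1}\le1/(DT)$, and therefore
$$\mathcal E_{b_j}(f^+)\le2D\,\mathbb E[(1+n)U^2]\le6D\Lambda V_j+2/T. \tag{7}$$

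**Step 3: The interior of a run.** Fix $t\in I_j$. Write $f=\phi_{j,t}$, $\Pi=\Pi_{t,b_j}$, $\theta^g=\theta^g_{t,b_j}$ and $\underline p^g(x)=\min\{p_t(x),p_t(x+g)\}$. The joint law of the states at levels $t$ and $b_j$ is $J(x,y)=p_t(x)\Pi(x,y)$.

Consider the weight $\underline p^g(x)\min\{\Pi(x,y),\Pi(x+g,y+g)\}$. It is at most both $J(x,y)$ and $J(x+g,y+g)$, and its sum over $y$ is $\underline p^g(x)(1-\theta^g(x))$. Sum the inequality
$$(\nabla_gf(x))^2\le3(f(x)-f^+(y))^2+3(f(x+g)-f^+(y+g))^2+3(\nabla_gf^+(y))^2$$
against this weight. By (5),
$$\sum_x\underline p^g(1-\theta^g)(\nabla_gf)^2\le6(W_j+2Z_j)+3\,\mathbb E_{p_{b_j}}(\nabla_gf^+)^2 .$$
Since $1\le2(1-\theta)+\theta^2$ and $|\nabla_gf|\le1$, Lemma 3.1 and (7) give
$$\sum_x\sum\nolimits'_g\underline p^g(\nabla_gf)^2\le12D(W_j+2Z_j)+36D\Lambda V_j+\frac{12}T+\int_{I_j}\gamma_u\,du. \tag{8}$$

We have $p_ts_t^g=\underline p^g+p_t(s_t^g-1)_+\le\underline p^g+p_t\psi(s^g_t)$. So for $j\ge1$, $E_j$ is at most $W_j$ plus $|I_j|$ times the right side of (8). For the first run, trivially $E_0\le DH$. Now sum over $j$, using (5), $\sum_j|I_j|\le mT$, $\sum_j\int_{I_j}\gamma\le5mD\Lambda$ and $DH\ge1$. The result is
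$$E\le CDH\Lambda\,(m+Z).$$

**Step 4: Combining the bounds.** Since $\psi(s)\ge\nu s$, we also have $\nu E\le W\le\frac14+Z$. Let $\mathcal A=\min\{1/\nu,DH\Lambda\}\ge1$. Then (6) becomes
$$Z\le C\sqrt{m\mathcal{LA}(m+Z)}+m\mathcal L,$$
which implies $Z\le Cm(\sqrt{\mathcal{LA}}+\mathcal{LA})$. If $\mathcal{LA}\le1$, the theorem follows from (4). Otherwise it is trivial. ∎

### B.3 A Hidden Code

In this subsection and in B.4, constants may depend on $T_0$.

Let $\kappa=1-1/S$ and $\beta(\sigma)=\kappa(1-e^{-\sigma})$. Under $Q_\sigma(z,\cdot)$, the distance to $z$ is ${\rm Bin}(D,\beta(\sigma))$, whose mass function we denote by $B_\sigma$. Put $v_k=B_\infty(k)$ and ${\rm vol}(k)=\sum_{i\le k}v_i$. At distance $k$ from $z$, the density $Q_\sigma(z,\cdot)/\pi$ equals $B_\sigma(k)/v_k$. When $k$ increases by one, this density is divided by
$$M_\sigma=1+\frac S{e^\sigma-1}\ge\frac1{1-e^{-\sigma}}.$$

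**Construction.** Take $a\ge0$ and $w>0$ with $a+6w\le\min\{T_0,T\}$, and take $\lambda\in[D^{-2},1]$. Set
$$t_1=a+4w,\qquad r=\lfloor D\beta(t_1)\rfloor,\qquad n=\lambda/{\rm vol}(r).$$
Let the code $\mathcal C$ be Poisson with intensity $n\pi$. A fixed state then has $\lambda$ codewords within distance $r$ on average. A data point is drawn from $Q_u(z,\cdot)$, with $z$ uniform in $\mathcal C$ and $u$ uniform in $[w,2w]$. If $\mathcal C$ is empty, take $p_0=\pi$.

Define
$$\rho_t(k)=\frac1w\int_w^{2w}B_{t+u}(k)\,du,\qquad\varphi_t(k)=\frac{\rho_t(k)}{v_k},\qquad\mu_t=\sum_{k\ge r}\rho_t(k),$$
$$f_t(y)=\frac1n\sum_{z\in\mathcal C}\varphi_t(d(y,z)),\qquad\hat f_t(y\mid x)=\mu_t+\frac1n\sum_{z\in\mathcal C:\,d(x,z)\le r}\varphi_t(d(y,z)).$$
Then $\pi f_t=(|\mathcal C|/n)\,p_t$. The network is $\hat s_t^g(x)=\hat f_t(x+g\mid x)/\hat f_t(x\mid x)$ for $t\le t_1$, and $\hat s=1$ for $t>t_1$.

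**Lemma B.1 (Hidden Code).** *Suppose $Dw^2\ge C\log(DS)$ with $C$ large enough.*

1. *The reply at $x$ depends only on the codewords within distance $r$ of $x$. It equals $1$ if there are none or if $t>t_1$.*
2. *Both $s_t$ and $\hat s_t$ take values in $[1/M_{t+w},M_{t+w}]$.*
3. *If $\mathcal C$ is nonempty and $t\le a+w$, then $p_t\{x:d(x,\mathcal C)>r\}\le e^{-cDw^2}$.*
4. *With probability at least $3/4$, $\mathcal C$ is nonempty and $\mathcal L\le C\log^2(DS)/(\lambda wD)$.*

*Proof.* Item 1 holds by definition, and item 2 holds term by term. In item 3 the total noise $t+u$ is at most $t_1-w$. Since $\beta'\ge e^{-T_0}/2$ on $[0,T_0]$, Hoeffding's inequality applies. It remains to prove item 4.

**Step 1: Binomial estimates.** Let $t\le t_1$, so that every noise level $\sigma=t+u$ is at most $a+6w\le\min\{T_0,\frac32t_1\}$.

A binomial mass function integrates to $1/(D+1)$ over its success probability. Hence $\rho_t(k)\le\bar\rho:=2e^{T_0}/(wD)$ for all $k$. The bound on $M_\sigma$ gives $\varphi_t(k+1)\le(1-e^{-T_0})\varphi_t(k)$. For $1\le k\le r$,
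$$\frac{v_{k-1}}{v_k}=\frac{k(1-\kappa)}{(D-k+1)\kappa}\le\frac{\beta(t_1)}\kappa\le1-e^{-T_0}, \tag{9}$$
so $nv_r\ge c\lambda$. Finally,
$$\frac{B_\sigma(r+1)}{B_\sigma(r)}=\frac{(D-r)\beta(\sigma)}{(r+1)(1-\beta(\sigma))}\le C,\qquad\frac d{d\sigma}\sum_{k\ge r}B_\sigma(k)=\frac{r\,B_\sigma(r)}{e^\sigma-1}\ge cD\,B_\sigma(r).$$
Averaging over $u$ gives $\rho_t(r+1)\le C\rho_t(r)$ and $D\rho_t(r)\le C\,\partial_t\mu_t$.

**Step 2: The distant codewords.** Fix $x$. For $d(x,y)\le1$, let $\xi_y=f_t(y)-\hat f_t(y\mid x)$. The set $\{z:d(x,z)>r\}$ contains $\{z:d(y,z)\ge r+2\}$ and is contained in $\{z:d(y,z)\ge r\}$. Therefore
$$|\mathbb E\xi_y|\le\rho_t(r)+\rho_t(r+1),\qquad{\rm Var}\,\xi_y\le\frac1n\sum_{k\ge r}\rho_t(k)\varphi_t(k).$$
For $k\ge r$ we have $\rho_t(k)\le\min\{\bar\rho,\mu_t\}$. With Step 1, this gives
$$\mathbb E\xi_y^2\le C\lambda^{-1}\min\{\bar\rho,\mu_t\}\,\rho_t(r). \tag{10}$$

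**Step 3: Levels below $t_1$.** By item 2 and $w\ge D^{-1/2}$, we have $\log(s/\hat s)\le C\log(DS)$. For $y=x+g$, inequality (2) gives
$$f_t(x)\,\ell(s^g,\hat s^g)\le C\log(DS)\Big(\sqrt{f_t(y)}-\sqrt{\hat s^gf_t(x)}\Big)^2\le C\log(DS)\,\frac{\xi_y^2+\hat s^g\xi_x^2}{\mu_t}.$$
For the last step, add and subtract the square root of $\hat f_t(y\mid x)=\hat s^g\hat f_t(x\mid x)$, and use $\hat f_t\ge\mu_t$.

At most $r$ neighbors of $x$ are closer to a given codeword within distance $r$ of $x$. Hence $\sum'_g\hat s^g_t(x)\le D+r/(e^{t+w}-1)$. For $t\ge a$ this is at most $5D$. For $t<a$ it is at most $D+D/w$, and $\rho_t(r)\le e^{-cDw^2}$ by Hoeffding's inequality. Combining (10) with $D\rho_t(r)\le C\partial_t\mu_t$, we obtain
$$\mathbb E\int_0^{t_1}\sum_x\pi(x)f_t(x)\sum\nolimits'_g\ell(s^g,\hat s^g)\,dt\le\frac{C\log(DS)}\lambda\Big[\int_0^1\min\Big\{\frac{\bar\rho}\mu,1\Big\}d\mu+\frac Dwe^{-cDw^2}\Big].$$
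The right side is at most $C\log^2(DS)/(\lambda wD)$.

**Step 4: Levels above $t_1$.** By Appendix A, the rest of the loss equals $D_{\rm KL}(p_{t_1}\Vert\pi)$. By (2), this is at most
$$CD\log S\,\|p_{t_1}-\pi\|_1\le2CD\log S\sum_x\pi(x)|f_{t_1}(x)-1|.$$
Split the codewords at distance $r$ from $x$. Bound the near part by its first moment and the far part by its variance. The total noise is now at least $t_1+w$, so
$$\mathbb E|f_{t_1}(x)-1|\le2\sum_{k<r}\rho_{t_1}(k)+\sqrt{\frac{\rho_{t_1}(r)}{nv_r}}\le\frac{Ce^{-cDw^2}}{\sqrt\lambda}.$$
The expected contribution of these levels is therefore at most $1/(\lambda wD)$.

Hoeffding's inequality also gives ${\rm vol}(r)\le e^{-cD}$, so $n\ge D^{-2}e^{cD}$ and $\Pr(|\mathcal C|<n/2)\le4/n\le1/8$. When $|\mathcal C|\ge n/2$, we have $p_t\le2\pi f_t$. Item 4 now follows from Markov's inequality. ∎

### B.4 Proof of Theorem 3.3 (One Long Run Is Fatal)

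Let the given interval be $[a,a+6w]$ with $w=h/6$, and call the given run's passage through it *the stretch*. Call a quantity *polynomial* if it is at most $((K+1)TDS)^C$, and *negligible* if it is at most a polynomial times $e^{-cDw^2}$. If the constant in the hypothesis is large enough, each negligible quantity below is less than $1/(1000\,DT_0)$.

**Step 1: The instance.** Split a state into a *code block* $x$ of $D_1=\lceil D/2\rceil$ tokens and a *flag block* $x'$ of $D_2=D-D_1$ tokens. On the code block, use the data and network of Lemma B.1 in dimension $D_1$, with
$$\lambda=\frac1{200(1+\nu Dh)}.$$
The flag data are uniform and independent of the code block.

Let $\zeta=\frac14e^{-2T_0}(1-e^{-w})\ge cw$, and call the flag *raised* if $d(x',0)\le D_2(\kappa-\zeta)$. On flag coordinates, the network returns the score of $Q_{t+w}(0,\cdot)$ in two cases:

- the flag is raised;
- $t\le a+w$ and $d(x,\mathcal C)>r$.

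Otherwise it returns the correct value $1$. Both cases have negligible probability under $p_t$, by Hoeffding's inequality and Lemma B.1(3). Since $\ell(1,\hat s)\le M_w$, the flag adds negligible loss. Thus the loss bound of the theorem holds with probability at least $3/4$ over $\mathcal C$.

The code block evolves independently of the flag. The total jump rate is at most $DM_w$, so the expected number of states visited during runs is polynomial.

**Step 2: A comparison process.** For a word $z$ on either block, the *$z$-attractor* is the sampler driven by the score of $Q_{t+w}(z,\cdot)$. Its indicators of disagreement with $z$ are independent two-state chains. During runs, they switch to agreement at rate $\psi(M_{t+w})/S$ and to disagreement at rate $\kappa\psi(1/M_{t+w})$. We need three properties.

*Monotonicity.* Since $\psi$ is nondecreasing, these are the largest and the smallest respective rates for any network with values in $[1/M_{t+w},M_{t+w}]$. A sampler with such a network can therefore be coupled with the attractor, token by token, so that the attractor keeps agreeing with $z$ wherever the sampler does. Restarts use common randomness.

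*Mean.* Let $q$ be the attractor's expected fraction of disagreements. It obeys an affine evolution of which $\beta(t+w)$ is a solution, because exact samplers preserve marginals. The difference of two solutions is multiplied by $e^{-u}$ in a restart of length $u$, and by a factor in $[0,1]$ in a descent. Consequently,
$$\Delta=e^{t+w}\big(\beta(t+w)-q\big)$$
is unchanged by restarts and is multiplied by a factor in $[0,e^{-u}]$ in a descent of length $u$.

*Concentration.* Suppose the mean of a process of independent indicators stays at least $cw$ away from a fixed threshold, on one side. Then its empirical fraction reaches the threshold during a run with negligible probability. To see this, apply Hoeffding's inequality at the initial time and at the start of each run. Within runs, bound the expected number of crossings by $DM_w$ times the time integral of the probability of being within one token of the threshold.

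**Step 3: The stretch misses the code.** Let $\mathcal G$ be the event that $d(x,\mathcal C)>r$ throughout the stretch. Let $X^{\mathcal C}$ follow the code block's dynamics before the stretch and use $\hat s\equiv1$ during it. Say that it *meets* $z$ if it comes within distance $r$ of $z$ during the stretch. By Lemma B.1(1), it can be coupled to equal the true code block until it meets a codeword. Mecke's formula gives
$$\Pr(\mathcal G^c)\le n\sum_z\pi(z)\Pr\big(X^{\mathcal C\cup\{z\}}\text{ meets }z\big).$$

Say that $z$ is *discovered* at the first moment before the stretch when the sampler is in a run, at a level $t\le t_1$, and within distance $r$ of $z$. By Lemma B.1(1), we can couple $X^{\mathcal C\cup\{z\}}$ to equal $X^{\mathcal C}$ until discovery, and throughout if there is none. The law of $X^{\mathcal C}$ does not depend on $z$. We split the sum into three cases.

*No discovery.* Then $X^{\mathcal C}$ itself meets $z$. It visits at most $1+\nu Dh$ states during the stretch in expectation. This case contributes at most $n\,{\rm vol}(r)(1+\nu Dh)=1/200$.

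*Discovery at distance below $D_1\beta(a+3w)$.* This distance is at most $r-cDw$. By (9), each state visited by $X^{\mathcal C}$ contributes at most $\lambda e^{-cDw}$. The total is negligible.

*Discovery at distance at least $D_1\beta(a+3w)$.* Each visited state contributes at most $\lambda$ to the weight of such discoveries, so their total weight is polynomial. Condition on $\mathcal C$, $z$, and the moment and state of discovery. Start the $z$-attractor from that state, and switch it to $\hat s\equiv1$ during the stretch. Initially,
$$\Delta\le e^{t+w}\big(\beta(t+w)-\beta(a+3w)\big)\le\kappa(e^{2w}-1).$$
This bound persists until the stretch begins at level $a+6w$, where it reads $q\ge\beta(a+5w)$. During the stretch, $q$ can only move toward $\kappa$, so it remains at least $\beta(a+5w)\ge r/D_1+cw$. By concentration and monotonicity, the conditional probability of meeting $z$ is negligible.

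Altogether, $\Pr(\mathcal G^c)$ is at most $1/200$ plus a negligible term.

**Step 4: The flag stays raised.** Let $Y$ be a process on the flag block with the same uniform initial state as the flag. It uses $\hat s\equiv1$ until level $a+w$ of the stretch and is the $0$-attractor afterward. Its indicators are independent.

At the switch, $q=\kappa$ and $\Delta=-\kappa$. From the end of the stretch onward we therefore have $\Delta\ge-\kappa e^{-w}$, and the level never exceeds $T_0$. This gives
$$q\le\kappa-\kappa e^{-t-w}(1-e^{-w})\le\kappa-2\zeta .$$
Except with negligible probability, $Y$ is raised at the end of the stretch and at all later moments of all runs.

Couple the true flag with $Y$ so that every zero of $Y$ is a zero of the flag, for as long as the rates permit. They permit it before the switch, because each of the flag's two possible replies favors zeros at least as much as $\hat s\equiv1$. After the switch, they permit it while the flag receives the attractor's reply. On $\mathcal G$, it does so for the rest of the stretch. From then on, the flag is raised whenever $Y$ is, so it continues to receive that reply.

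Averaged over $\mathcal C$, the output flag is therefore raised with probability at least $99/100$. By Markov's inequality, with probability at least $1/2$ the code is such that this probability is at least $49/50$. Some such code also satisfies the loss bound of Step 1. Under $p_0$ the flag is raised with negligible probability, so $D_{\rm TV}(\hat p_0,p_0)\ge9/10$. ∎

### B.5 Proof of Theorem 3.4 (Counting Visited States)

Apply Lemma B.1 with $T_0=1$, $a=0$, $w=1/6$ and $\lambda=1/(100(N+1))$. Run the algorithm on $\hat s\equiv1$. Its requested states and its output are independent of $\mathcal C$. The probability that any of them lies within distance $r$ of $\mathcal C$ is thus at most $(N+1)\lambda=1/100$.

By Markov's inequality and Lemma B.1(4), some nonempty code has the claimed loss and makes this probability at most $1/50$. Run the algorithm with the same randomness on that code's network. Outside this event, Lemma B.1(1) shows that it receives the same replies and returns a state farther than $r$ from $\mathcal C$. By Lemma B.1(3), such states have $p_0$-mass at most $e^{-cD}$. ∎

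### B.6 Proof of Corollary 4.1 (Tolerance)

For (a), combine Theorem 3.2 with Theorem 3.3 for $T_0=T$ and $h=H$, using $K\le mDT$.

For (b), the upper bound is Theorem 3.4 with $N=K+1$. The evenly spaced schedule has $H=(T+K/D)/(K+1)\le2T/(K+1)$. Consecutive runs are shifted by $H-1/D=(T-1/D)/(K+1)\ge1/D$, which is at least $H/2$. Hence $m\le2$, and Theorem 3.2 gives the lower bound. ∎
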